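\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\AP}{\mathsf{AP}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\vect}[1]{\ensuremath{\mathbf{#1}}}
\DeclareMathOperator{\Jus}{Jus}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\ent}{ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The capacity of analogical classifiers]{The capacity of analogical classifiers with finitely many labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An analogical classifier is a function on which analogical inference makes no error. Couceiro and Lehtonen determined these functions for each pair of the five known Boolean models of analogy. All of them are affine, and the authors suggested that other algebras might yield other classes.

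In this paper, we determine how large such classes can be in several ranges of parameters. For $n$ attributes with $q$ values and $k$ labels, all formal models of analogy together admit at most $2^{O(qk^3(n+k2^k))}$ classifiers. We obtain lower bounds by taking the minimal model on the attributes and constructing new models on the labels. For Boolean attributes, the largest Natarajan dimension of a class of analogical classifiers is $2^{o(k)}(n+2^k)$ when $k$ and $n/k$ tend to infinity. When $q\ge n$ is a power of two, it is $\min(2^k,kq^{n/2},q^n)$ up to a factor polynomial in $q$.
\end{abstract}

\maketitle

\section{Introduction and motivation}\label{sec:intro}

Analogical inference predicts the label of an instance $\vect d$ from three labeled instances $\vect a,\vect b,\vect c$. If ``$\vect a$ is to $\vect b$ as $\vect c$ is to $\vect d$'' holds in every attribute, then the same proportion is assumed to hold between the labels. This rule depends on two models of analogy, a model $R$ on the attribute values and a model $S$ on the labels. The labeling functions for which it never errs are the \emph{analogical classifiers}, and they form a class denoted by $\AP(R,S)$.

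The classes that have been described so far are small. For the minimal Boolean model, Couceiro, Hug, Prade and Richard \cite{CHPR} obtained exactly the affine functions. On nominal domains, the ``hard'' analogy-preserving functions of \cite{CLMPR} are essentially unary or quasi-linear. For analogies given by power means, the continuous analogy-preserving functions are affine after a change of variables \cite{CLCB}. Couceiro and Lehtonen \cite{CL} developed a Galois theory that covers arbitrary pairs of models in the algebraic framework of Anti\'c \cite{Antic}. They also computed $\AP(R,S)$ for the $25$ pairs of known Boolean models, and each of these classes consists of affine functions. In their conclusion they proposed to look for further classes by varying the algebra and the domain.

We ask how much can be gained in this way. Consider $n$ attributes with $q$ values each, and $k$ labels. Let the \emph{capacity} $\capa(q,n,k)$ be the largest Natarajan dimension \cite{Natarajan} of a class $\AP(R,S)$ in this setting. This dimension is the usual multiclass version of the VC dimension. Up to constant factors, the number of examples needed to learn a finite class, with fixed small error and failure probability, lies between its dimension and the logarithm of its size \cite{SSBD}. For the affine Boolean functions both quantities equal $n+1$.

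Our first result (Theorem~\ref{thm:upper}) is a limit that applies to every choice of algebras. The logarithm of the total number of analogical classifiers, and hence the capacity, is
\[
O\bigl(qk^3(n+k2^k)\bigr).
\]
In particular, the term that is exponential in the number of labels does not get multiplied by the number of attributes.

We then show that this exponential term is necessary, already for Boolean attributes with the minimal model (Theorem~\ref{thm:boolean}):
\[
\capa(2,n,k)=2^{o(k)}(n+2^k)\qquad\text{as $k\to\infty$ and $n/k\to\infty$.}
\]
Thus, for every $\varepsilon>0$ and all large $k$, a single class $\AP(R,S)$ with $k$ labels and $O_\varepsilon(k)$ Boolean attributes realizes every binary labeling of some $2^{(1-\varepsilon)k}$ instances. No normal form of length polynomial in $n$ and $k$ can therefore extend the affine description in \cite{CL} to all models. For nominal attributes such that $q\ge n$ is a power of two, we determine the capacity for every $k$ (Theorem~\ref{thm:nominal}): it equals $\min(2^k,kq^{n/2},q^n)$ up to a factor polynomial in $q$.

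Several ingredients come from earlier work. The fibers of an analogical classifier are rectangular relations in the sense of Dyer and Richerby \cite{DR}, that is, invariants of the partial Mal'cev operation. Lagerkvist and Wahlstr\"om \cite{LW} point out that there are doubly exponentially many such relations, and they produce them by padding with parity checks. Our shattered sets are likewise cut out by parity checks, and they are standard frameproof codes and cover-free families \cite{Blackburn,EFF,KS}. What has to be added is a partition of the \emph{whole} instance space into few rectangular relations, together with an algebra whose analogy accepts the resulting labeling.

For the upper bound, the closest result is due to Chen, Fujita, Gy\'arf\'as, Lehel and T\'oth \cite[Theorem~3]{CFGLT}, who build on a theorem of Alon \cite{Alon}. They show that if a complete bipartite graph is partitioned into $k$ spanning subgraphs whose components are bicliques, then each subgraph has at most $2^{k-1}$ components. Applying such a bound at each cut of the attribute list leads to the estimate $O(qk^2n2^k)$. We replace the product $n2^k$ by a sum by means of a triangular version of their bound, which treats all cuts at once, and of a compression argument. Our proofs do not depend on the cited results.

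\section{Formal models of analogy and their capacity}\label{sec:models}

Throughout, $A$ and $B$ are sets with $q\ge2$ and $k\ge2$ elements, respectively, $0$ is a fixed element of $A$, and $n\ge1$. We write tuples as words and we let $[n]:=\{1,\dots,n\}$. Logarithms are to base $2$, and implied constants are absolute unless indicated otherwise.

We use Anti\'c's framework as it is formulated in \cite{CL}. Consider an algebra with universe $A$. For terms $s$ and $t$, let $\im(s,t)\subseteq A^2$ be the set of pairs of values that $s$ and $t$ take under a common assignment of the variables. The sets of \emph{justifications} are
\[
\Jus(a,b):=\{s\to t\mid (a,b)\in\im(s,t)\},\quad
\Jus(a,b,c,d):=\Jus(a,b)\cap\Jus(c,d).
\]
Call $(a,b,c,d)$ \emph{maximal} if no $d'\in A$ satisfies $\Jus(a,b,c,d)\subsetneq\Jus(a,b,c,d')$. The \emph{analogy} of the algebra consists of the quadruples $(a,b,c,d)$ such that
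\begin{equation}\label{eq:four}
(a,b,c,d),\quad (b,a,d,c),\quad (c,d,a,b),\quad (d,c,b,a)
\end{equation}
are all maximal. A relation that arises from some algebra in this way is called an \emph{analogy}, or a \emph{formal model of analogy}, on $A$. The \emph{minimal model} is
\[
M_A:=\{(a,a,c,c)\mid a,c\in A\}\cup\{(a,b,a,b)\mid a,b\in A\}.
\]
\emph{Klein's model} is $\{(a,b,c,d)\in\IF_2^4\mid a+b+c+d=0\}$. In \cite{CL}, the Boolean minimal model and Klein's model are denoted by $R_4$ and $R_5$.

The following properties are elementary; see also \cite{Antic}.

\begin{fact}\label{fact:basic}
\leavevmode
\begin{enumerate}[label={\upshape(\roman*)}]
\item\label{basic:min} Every analogy on $A$ contains $M_A$.
\item\label{basic:det} No analogy contains a quadruple $(a,a,a,d)$ with $d\ne a$.
\item\label{basic:ex} The relations $M_A$ and $\{(a,b,c,d)\in A^4\mid a=b\Leftrightarrow c=d\}$ are analogies.
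\end{enumerate}
\end{fact}

\begin{proof}
We have $\Jus(a,b,a,b)=\Jus(a,b)\supseteq\Jus(a,b,a,d)$ for all $d$, and $x\to x$ justifies $(a,a,c,d)$ if and only if $c=d$. This gives \ref{basic:min} and \ref{basic:det}.

In the algebra without operations, the only sets $\im(s,t)$ are $A^2$ and the diagonal, which yields the second relation in \ref{basic:ex}. Now add all constants. The new images are the sets $\{u\}\times A$, the sets $A\times\{u\}$, and the singletons. If $(a,b,c,d)\notin M_A$ and $b\ne d$, then every image containing $(a,b)$ and $(c,d)$ contains $(c,b)$. Moreover, $x\to b$ justifies $(a,b,c,b)$ but not $(a,b,c,d)$. Hence $(a,b,c,d)$ is not maximal. If $(a,b,c,d)\notin M_A$ and $b=d$, then $a\neq c$, and the same argument applies to $(b,a,d,c)$. The analogy of this algebra is thus $M_A$.
\end{proof}

\begin{definition}[\cite{CL}]
Let $R$ and $S$ be analogies on $A$ and $B$. A function $f\colon A^n\to B$ belongs to $\AP(R,S)$ if $(f(\vect a),f(\vect b),f(\vect c),f(\vect d))\in S$ holds whenever $(a_i,b_i,c_i,d_i)\in R$ for all $i\in[n]$ and $(f(\vect a),f(\vect b),f(\vect c),x)\in S$ for some $x\in B$. The set of $n$-ary members is denoted by $\AP(R,S)^{(n)}$.
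\end{definition}

\begin{definition}
A class of functions $A^n\to B$ \emph{shatters} $D\subseteq A^n$ if there are $f_0,f_1\colon D\to B$ that differ at every point and such that, for each $U\subseteq D$, some member of the class agrees with $f_1$ on $U$ and with $f_0$ on $D\setminus U$. The \emph{Natarajan dimension} of the class is the largest size of a shattered set. The \emph{capacity} $\capa(q,n,k)$ is the maximum of the Natarajan dimension of $\AP(R,S)^{(n)}$ over all analogies $R$ on $A$ and $S$ on $B$.
\end{definition}

Since fictitious arguments may be added to a classifier, the capacity is nondecreasing in $n$.

A \emph{rectangle} is a quadruple $(\vect a,\vect b,\vect c,\vect d)$ of words in $A^n$, its \emph{corners}, such that $(a_i,b_i,c_i,d_i)\in M_A$ for all $i$. Corners are always counted with multiplicity. For instance, $(uv,uv',u'v,u'v')$ is a rectangle when $u,u'$ occupy one set of positions and $v,v'$ occupy its complement. The permutations in \eqref{eq:four} send rectangles to rectangles, and they move any corner to any place.

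\begin{example}\label{ex:additive}
A map of the form $\varphi(\vect x)=\sum_i\varphi_i(x_i)$, with values in an abelian group, is called \emph{additive}. On every rectangle it satisfies
\begin{equation}\label{eq:additive}
\varphi(\vect a)+\varphi(\vect d)=\varphi(\vect b)+\varphi(\vect c).
\end{equation}
Identify two labels with the elements of $\IF_2$, and let $S$ be the second relation of Fact~\ref{fact:basic}\ref{basic:ex}, taken on $B$. Then all additive maps into $\IF_2$ belong to $\AP(M_A,S)$. They shatter the words with exactly one nonzero letter, so $\capa(q,n,k)\ge(q-1)n$.
\end{example}

A subset of $A^n$ is \emph{rectangular} if no rectangle has exactly three corners in it. A function $A^n\to B$ is \emph{rectangular} if all its fibers are. Let $\ent(q,n,k)$ be the logarithm of the number of rectangular functions $A^n\to B$.

\begin{lemma}\label{lem:rect}
For all analogies $R$ and $S$, every $f\in\AP(R,S)$ is rectangular. Consequently, $\capa(q,n,k)\le\ent(q,n,k)$.
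\end{lemma}

\begin{proof}
Suppose that three corners of a rectangle $(\vect a,\vect b,\vect c,\vect d)$ have the label $p$. We may assume that they are the first three. By Fact~\ref{fact:basic}\ref{basic:min}, the rectangle belongs to $R$ componentwise and $(p,p,p,p)\in S$. Hence $(p,p,p,f(\vect d))\in S$, and $f(\vect d)=p$ by Fact~\ref{fact:basic}\ref{basic:det}. Finally, a class that shatters $D$ has at least $2^{|D|}$ members.
\end{proof}

\section{An upper bound for all formal models}\label{sec:upper}

In this section we count rectangular functions. Let
\[
W:=2^{k-1}\qquad\text{and}\qquad L:=64k.
\]
We begin with the triangular version of the bound of \cite{Alon,CFGLT}. The final rank computation is in the spirit of Alon's linear algebraic proof.

\begin{lemma}\label{lem:triangle}
Let $c\colon\{(i,j)\mid1\le i\le j\le m\}\to B$ and $p\in B$. Assume that
\begin{enumerate}[label={\upshape(\alph*)}]
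\item\label{tri:diag} $c(i,j)=p$ if and only if $i=j$, and
\item\label{tri:rect} if $\max(i,i')\le\min(j,j')$ and $c(i,j')=c(i',j')=c(i',j)=\gamma$, then $c(i,j)=\gamma$.
\end{enumerate}
Then $m\le W$.
\end{lemma}

\begin{proof}
For $\gamma\in B\setminus\{p\}$, consider the bipartite graph with a left and a right copy of $[m]$ in which the left vertex $i$ is adjacent to the right vertex $j$ when $i<j$ and $c(i,j)=\gamma$. If $i,j',i',j$ is an induced path starting on the left, then $i>j$. Indeed, if $i\le j$, then \ref{tri:rect} gives $c(i,j)=\gamma$, so $i<j$ by \ref{tri:diag}, and $i$ is adjacent to $j$.

We claim that the two copies of an index $i_1$ lie in different components. Otherwise, take a shortest path $i_1,j_1,i_2,j_2,\dots$ from the left copy to the right copy. It is induced, and it has at least three edges because $i_1<j_1$. Hence $i_1>j_2$, so the path continues to a left vertex $i_3$. The induced path $i_3,j_2,i_2,j_1$ gives $i_3>j_1$. We obtain $i_1>j_2>i_3>j_1>i_1$, which is absurd.

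Assign distinct real numbers to the components. Let $\alpha_\gamma(i)$ and $\beta_\gamma(j)$ be the numbers of the components of the left vertex $i$ and of the right vertex $j$. The $m\times m$ matrix with entries
\[
\prod_{\gamma\ne p}\bigl(\alpha_\gamma(i)-\beta_\gamma(j)\bigr)
\]
vanishes above the diagonal and, by the claim, nowhere on the diagonal. Its rank is therefore $m$. Expanding the product writes it as a sum of $2^{k-1}$ matrices of rank at most one.
\end{proof}

Fix a rectangular function $f\colon A^n\to B$ and a nonempty fiber $X=f^{-1}(p)$. We will work with the minimal automaton of $X$. For $0\le i\le n$, the set $Q_i$ of \emph{states of level $i$} consists of the nonempty sets among
\[
X_u:=\{v\in A^{n-i}\mid uv\in X\}\qquad(u\in A^i).
\]
For $s\in Q_i$ and a word $w$ on the positions $i+1,\dots,j$, let $s\cdot w:=\{v\mid wv\in s\}$ if this set is nonempty, and let $s\cdot w$ be undefined otherwise. This gives a partial map $\tau_w\colon s\mapsto s\cdot w$ from $Q_i$ to $Q_j$. The pairs $(s,s\cdot a)$ with $s\in Q_{j-1}$ are the \emph{$a$-transitions at position $j$}. Note that $Q_0=\{X\}$, and that $x\in A^n$ belongs to $X$ if and only if $X\cdot x$ is defined.

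\begin{lemma}\label{lem:automaton}
\leavevmode
\begin{enumerate}[label={\upshape(\roman*)}]
\item\label{aut:inj} Distinct states of the same level are disjoint, and every $\tau_w$ is injective.
\item\label{aut:once} If $w$ and $w'$ are words on the same interval of positions, and $s\cdot w$ and $s\cdot w'$ are defined and equal for some $s$, then $\tau_w=\tau_{w'}$.
\item\label{aut:maps} The words on a given interval induce at most $W$ distinct nonempty maps.
\item\label{aut:paths} For every $z\in A^n$, the $z_j$-transitions at the positions $j\in[n]$ partition the set of all states into at most $W$ paths, which we call the \emph{$z$-paths}.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{aut:inj} If $v\in X_u\cap X_{u'}$, then the rectangles $(uv,uv',u'v,u'v')$ show that $X_u=X_{u'}$. If $v\in s\cdot w=s'\cdot w$, then $wv\in s\cap s'$, so $s=s'$.

\ref{aut:once} There are $u$ and $v$ with $uwv,uw'v\in X$. The rectangles
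\[
(uwv,\ uw'v,\ u'wv',\ u'w'v')
\]
show that $X_{u'w}=X_{u'w'}$ for every $u'$.

\ref{aut:maps} Let $w_1,\dots,w_m$ induce distinct nonempty maps, and choose $u_j,v_j$ with $u_jw_jv_j\in X$. If $u_jw_iv_j\in X$, then $X_{u_j}\cdot w_i$ and $X_{u_j}\cdot w_j$ intersect, so $i=j$ by \ref{aut:inj} and \ref{aut:once}. Thus Lemma~\ref{lem:triangle} applies to $c(i,j):=f(u_jw_iv_j)$.

\ref{aut:paths} By \ref{aut:inj}, these transitions form disjoint paths, some of which may consist of a single state. Let $s_1,\dots,s_m$ be the last states of the paths, ordered so that their levels satisfy $l_1\le\dots\le l_m$. Choose $u_i$ with $s_i=X_{u_i}$ and $v_i\in s_i$. For $i\le j$, let
\[
x_{ij}:=u_i\,z_{l_i+1}\cdots z_{l_j}\,v_j .
\]
Then $x_{ii}\in X$. For $i<j$ we have $x_{ij}\notin X$: if $l_i=l_j$, this holds because $s_i$ and $s_j$ are disjoint, and if $l_i<l_j$, because $s_i\cdot z_{l_i+1}$ is undefined.

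Suppose that $\max(i,i')\le\min(j,j')$, and cut the words $x_{ij},x_{ij'},x_{i'j},x_{i'j'}$ after position $\max(l_i,l_{i'})$. The left part of each word depends only on its first index, and the right part only on its second index. These words therefore form a rectangle, and Lemma~\ref{lem:triangle} applies to $c(i,j):=f(x_{ij})$.
\end{proof}

In particular, each level has at most $W$ states, so that the automaton may have about $qnW$ transitions. We will show that most of them can be deduced from earlier ones.

Fix a letter $a\ne0$. A \emph{window} is a set $J$ of $L$ positions. For $j\in J$, let $\Omega_j$ be the set of words on the positions $\min J,\dots,j-1$ that have a letter from $\{0,a\}$ at each position of $J$ and the letter $0$ elsewhere. Call $w\in\Omega_j$ \emph{reducible} if $\tau_{wa}$ is the empty map or if $\tau_{wa}=\tau_{w'0}$ for some $w'\in\Omega_j$. Call $j$ \emph{redundant in $J$} if more than half of the words in $\Omega_j$ are reducible.

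\begin{lemma}\label{lem:window}
At least half of the positions of any window $J$ are redundant in $J$.
\end{lemma}

\begin{proof}
Let $z$ be a random word with independent uniform letters from $\{0,a\}$ on $J$ and with $0$ elsewhere. For $j\in J$, let $w_j\in\Omega_j$ be its factor on the positions $\min J,\dots,j-1$. Say that $j$ is \emph{marked} if $z_j=a$ and $w_j$ is reducible.

We claim that at most $1+LW$ words $z$ have a given set of marked positions. At most one of them carries $a$ only at marked positions. For any other, let $j$ be the last unmarked position with $z_j=a$. Then $w_j$ is not reducible, so $\tau_{w_ja}$ is nonempty. By Lemma~\ref{lem:automaton}\ref{aut:maps}, there are at most $LW$ possible pairs $(j,\tau_{w_ja})$.

Suppose that two distinct words $z$ and $z'$ have the same marked positions and the same pair. They agree from position $j$ onwards. Let $i<j$ be the last position at which they differ, say $z_i=a$ and $z'_i=0$. Then $w_ja=w_iay$ and $w'_ja=w'_i0y$ for some word $y$. Take $s$ in the domain of $\tau_{w_ja}=\tau_{w'_ja}$. Since $\tau_y$ is injective, $s\cdot w_ia=s\cdot w'_i0$, and Lemma~\ref{lem:automaton}\ref{aut:once} shows that $w_i$ is reducible. Thus $i$ is marked for $z$ but not for $z'$. This contradiction proves the claim.

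Let $\nu$ be the number of positions of $J$ that are not redundant. Each of them is marked with probability at most $1/4$, so the indicator of this event has entropy less than $5/6$. The set of marked positions thus has entropy at most $L-\nu/6$, while $z$ has entropy $L$. By the claim,
\[
L\le L-\nu/6+\log(1+LW).
\]
Hence $\nu\le6(k+6+\log k)\le32k=L/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $q,k\ge2$ and $n\ge1$,
\[
\ent(q,n,k)=O\bigl(qk^3(n+k2^k)\bigr).
\]
In particular, the union of the sets $\AP(R,S)^{(n)}$, over all analogies $R$ on $A$ and $S$ on $B$, has at most $2^{O(qk^3(n+k2^k))}$ elements.
\end{theorem}

\begin{proof}
A rectangular function has $k$ fibers, and $2^k\log(2n)\le n+(k+1)2^k$. It therefore suffices to describe the automaton of a nonempty fiber $X$, up to isomorphism, with $O\bigl(qk^2(n+2^k\log(2n))\bigr)$ bits.

First number the $z$-paths for $z=0\cdots0$, and record the first and the last level of each. This takes $O(W\log(2n))$ bits. A state of a known level is now named by the number of its path, with $O(k)$ bits, and all $0$-transitions are known. It remains to describe the $a$-transitions for each fixed $a\ne0$.

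\smallskip
\emph{Rounds.} We settle the positions in rounds. Let $P$ be the set of positions that are not yet settled, initially $P=[n]$. If $|P|\ge L$, cut the increasing list of the elements of $P$ into consecutive windows, leaving fewer than $L$ positions at the end. Settle the positions that are redundant in their windows, and pass to the next round.

The windows cover at least half of $P$, so each round settles at least a quarter of $P$ by Lemma~\ref{lem:window}. There are thus $O(\log(2n))$ rounds, and $4n$ bits suffice to record which positions are settled in each of them. This record determines all windows. For a settled position $j$, the notation $\Omega_j$ will refer to the window in which $j$ was settled.

\smallskip
\emph{Exceptional states.} Let $j$ be settled. Call $s\in Q_{j-1}$ \emph{exceptional} if it lies outside the range of $\tau_w$ for more than a quarter of the words $w\in\Omega_j$. We claim that each round produces at most $4LW$ exceptional states.

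Let $P$ be the set of unsettled positions at the start of the round. Let $z$ have independent uniform letters from $\{0,a\}$ on $P$ and the letter $0$ elsewhere. If $j$ is settled in this round, in a window $J$, then the factor $w_j$ of $z$ on the positions $\min J,\dots,j-1$ is uniform in $\Omega_j$. Say that $z$ \emph{misses} $s\in Q_{j-1}$ if $s$ is outside the range of $\tau_{w_j}$. In this case the $z$-path through $s$ does not reach back to level $\min J-1$, so its first level lies in the interval $[\min J,\max J]$.

These intervals are disjoint for the windows of the round. Hence the missed states on one $z$-path all come from the same window, and there are at most $L$ of them. By Lemma~\ref{lem:automaton}\ref{aut:paths}, every $z$ misses at most $LW$ states. An exceptional state is missed with probability greater than $1/4$, and the claim follows.

For each exceptional state $s$ we record $s$ together with $s\cdot a$, or with the information that $s\cdot a$ is undefined. We do the same for all $s\in Q_{j-1}$ when $j$ is one of the fewer than $L$ positions that are never settled. Arranged as one list per position, these data take $O(n+kLW\log(2n))$ bits.

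\smallskip
\emph{The remaining states.} Let $j$ be settled and let $s\in Q_{j-1}$ be nonexceptional. Since $j$ is redundant, more than a quarter of the words $w\in\Omega_j$ are reducible and have $s$ in the range of $\tau_w$. Choose $3k$ words independently and uniformly from $\Omega_j$, and keep the reducible ones. As $W(3/4)^{3k}<1$, there is a choice for which the ranges of their maps cover all nonexceptional states of $Q_{j-1}$.

We record each retained word $w$, together with a word $w'\in\Omega_j$ such that $\tau_{wa}=\tau_{w'0}$, or with the information that $\tau_{wa}$ is empty. A word of $\Omega_j$ is given by fewer than $L$ bits, so this takes $O(kL)$ bits per position.

\smallskip
\emph{Decoding.} We recover the $a$-transitions by induction on the position $j$. Let $s\in Q_{j-1}$ be a state for which $s\cdot a$ was not recorded. From the transitions at earlier positions we find a recorded word $w$ and a state $s'$ with $s'\cdot w=s$. If $\tau_{wa}$ is empty, then $s\cdot a$ is undefined. Otherwise $s\cdot a=s'\cdot w'0$, where either both sides are defined or neither is. The right-hand side involves only earlier positions and a $0$-transition, so it is known.

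In total we have used $O\bigl(k^2n+k^22^k\log(2n)\bigr)$ bits for each letter, as required. The last assertion follows from Lemma~\ref{lem:rect}.
\end{proof}

We add three simpler estimates. The first is useful when $k$ is large. The other two exhibit models for which exponential growth in $k$ is impossible. Recall from \cite{CL} that Lepage's postulate of \emph{strong inner reflexivity} requires that $(a,a,c,d)\in S$ imply $c=d$.

\begin{proposition}\label{prop:easy}
Let $R$ and $S$ be analogies on $A$ and $B$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item\label{easy:half} We have $\ent(q,n,k)\le2kn\,q^{\lceil n/2\rceil}\log q$.
\item\label{easy:klein} If $R$ is Klein's model, then $\log|\AP(R,S)^{(n)}|\le k(n+1)^2$.
\item\label{easy:lepage} If $S$ satisfies strong inner reflexivity, then $\log|\AP(R,S)^{(n)}|\le(qnk+1)\log k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{easy:half} For a fiber $X$, number the states of level $m=\lfloor n/2\rfloor$. For each $u\in A^m$ record the number of $X_u$, if this set is nonempty. For each $v\in A^{n-m}$ record the number of the state containing $v$, if there is one. These data determine $X$. They consist of at most $2q^{\lceil n/2\rceil}$ entries, each with at most $q^m+1\le q^n$ possible values.

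\ref{easy:klein} As in Lemma~\ref{lem:rect}, each fiber is closed under $(\vect a,\vect b,\vect c)\mapsto\vect a+\vect b+\vect c$. It is thus empty or the affine span of at most $n+1$ points of $\IF_2^n$.

\ref{easy:lepage} Let $f\in\AP(R,S)^{(n)}$ and $u,u'\in A^i$. If $f(u0\cdots0)=f(u'0\cdots0)=p$, then $(p,p,f(uv),f(u'v))\in S$ for all $v$, and so $f(uv)=f(u'v)$. Hence $f(ua0\cdots0)$ is a function of $i$, $a$ and $f(u0\cdots0)$. This function and the value $f(0\cdots0)$ determine $f$.
\end{proof}

\section{Formal models of analogy from binary trees}\label{sec:trees}

We now construct the models on the labels that are used in the lower bounds. By a \emph{tree} we mean a finite rooted tree with at least two leaves in which every inner node has two children. Let $\Theta$ be a tree with set of leaves $K$, and let $K_v$ be the set of leaves at or below a node $v$.

\begin{definition}
The relation $E_\Theta\subseteq K^4$ consists of the constant quadruples and of those nonconstant quadruples that have exactly two entries in $K_v$ for each child $v$ of the lowest common ancestor of their entries.
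\end{definition}

For the tree with two leaves, $E_\Theta$ is Klein's model. In general, $E_\Theta$ is invariant under all permutations of the four entries. We embed it in an analogy while adding only logarithmically many labels. This economy matters, because each added label costs a factor of two in the lower bounds.

\begin{theorem}\label{thm:model}
Let $\Theta$ be a tree with set of leaves $K$, and let $\ell=|K|$. On every finite set $B\supseteq K$ with $|B|\ge\ell+18\lceil\log\ell\rceil+38$ there is an analogy $S$ such that $E_\Theta\subseteq S$.
\end{theorem}

\begin{proof}
The set $K^2$ is partitioned into fewer than $3\ell$ \emph{blocks}: the singletons $\{(a,a)\}$, and the sets $K_u\times K_v$ where $(u,v)$ is an ordered pair of distinct siblings. The converse of a block is a block.

Let $r:=9\lceil\log\ell\rceil+18$. We may assume that $B\setminus K$ contains the set $Z:=[r]\times\{0,1\}$ and two further elements $\bot_0,\bot_1$. For each triple $\alpha=(P,P',\bot)$, where $P$ and $P'$ are blocks and $\bot\in\{\bot_0,\bot_1\}$, let
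\[
F_\alpha:=P\cup P'\cup(\{\bot\}\times K)\cup(K\times\{\bot\}).
\]
Let $Y:=\{(\alpha,a,b)\mid(a,b)\in F_\alpha\}$. Then $|Y|\le18\ell^2\cdot2\ell^2=36\ell^4$.

There is a map $\mu\colon\{0,1\}^r\to Y$ with the following property:
\begin{quote}
$(*)$ for all $i\in[r]$ and $\eta,\eta'\in Y$, there are words $w,w'$ that differ exactly at position $i$ and satisfy $\mu(w)=\eta$ and $\mu(w')=\eta'$.
\end{quote}
To see this, choose an edge of the $r$-cube in direction $i$ for each of the $r|Y|^2$ triples $(i,\eta,\eta')$ in turn, disjoint from the edges chosen before. Each direction has $2^{r-1}$ pairwise disjoint edges, and fewer than $2r|Y|^2$ of them are excluded at any step. Since $r\le2^{\lceil\log\ell\rceil+4}$, we have $2^r/r\ge2^{14}\ell^8>4|Y|^2$, so the choice is always possible. Define $\mu$ as required on the chosen edges and arbitrarily elsewhere.

For $w\in\{0,1\}^r$, write $\widehat w:=((1,w_1),\dots,(r,w_r))\in Z^r$. Our algebra has universe $B$ and two $r$-ary operations $s_\alpha,t_\alpha$ for each $\alpha$. We let
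\[
s_\alpha(\widehat w):=a\quad\text{and}\quad t_\alpha(\widehat w):=b\qquad\text{if }\mu(w)=(\alpha,a,b),
\]
and all other values of these operations are $\bot_0$. Let $S$ be the analogy of this algebra. Since $\mu$ is onto, each operation takes every value in $K$, and for a tuple $\vect x$ of distinct variables we have
\begin{equation}\label{eq:image}
\im(s_\alpha(\vect x),t_\alpha(\vect x))=F_\alpha\cup\{(\bot_0,\bot_0)\}.
\end{equation}

We claim that $I:=\im(s,t)\cap K^2$ is a union of blocks for all terms $s$ and $t$. No operation takes a value in $Z$, and the entries of each tuple $\widehat w$ are distinct. Hence a term has the constant value $\bot_0$ unless it is a variable or an operation symbol applied to distinct variables. If $s$ or $t$ has this constant value, then $I$ is empty. The other cases are as follows.
\begin{itemize}
\item Both terms are variables. Then $I$ is $K^2$ or the diagonal of $K$.
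\item Exactly one term is a variable. Then $I$ is empty if this variable occurs in the other term, and $I=K^2$ otherwise.
\item We have $s=g(\vect x)$ and $t=h(\vect y)$, with $x_i=y_j$ for some $i\ne j$. No element has both the form $(i,\cdot)$ and the form $(j,\cdot)$, so $I$ is empty.
\item We have $s=g(\vect x)$ and $t=h(\vect x)$. If $g$ and $h$ have different indices $\alpha$, then $I$ is empty. Otherwise $I$ is the diagonal of $K$, or $P\cup P'$, or the converse of $P\cup P'$.
\item We have $s=g(\vect x)$ and $t=h(\vect y)$, every shared variable has the same position in both terms, and $x_i\ne y_i$ for some $i$. Given $(a,b)\in K^2$, choose $\eta,\eta'\in Y$ such that $\mu(w)=\eta$ implies $g(\widehat w)=a$, and $\mu(w')=\eta'$ implies $h(\widehat{w'})=b$. For $w,w'$ as in $(*)$, the assignments $\vect x\mapsto\widehat w$ and $\vect y\mapsto\widehat{w'}$ are compatible. Hence $I=K^2$.
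\end{itemize}
This proves the claim. Consequently, pairs in the same block have the same justifications.

As $E_\Theta$ is invariant under permutations, it remains to show that each $(a,b,c,d)\in E_\Theta$ is maximal. Let $P$ and $P'$ be the blocks of $(a,b)$ and $(c,d)$, and suppose that $\Jus(a,b,c,d)\subseteq\Jus(a,b,c,d')$ for some $d'\in B$. Applying \eqref{eq:image} to both $\alpha=(P,P',\bot_0)$ and $\alpha=(P,P',\bot_1)$, we obtain $(c,d')\in P\cup P'$.

If $(c,d')\in P$, then $P=P'$. Indeed, if $P=\{(a,a)\}$, then $a=b=c$, and the definition of $E_\Theta$ forces $d=a$. If $P=K_u\times K_v$, then $a,c\in K_u$ and $b\in K_v$. Three entries lie below the parent of $u$ and $v$, so this parent must be the lowest common ancestor of all four, and then $d\in K_v$.

In every case, therefore, $(c,d')\in P'$. Thus $\Jus(c,d')=\Jus(c,d)$, and the inclusion is not strict.
\end{proof}

In view of this theorem, let
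\[
\ell_k:=k-18\lceil\log k\rceil-38,\qquad\text{so that}\qquad 2^{\ell_k}\ge2^{-56}k^{-18}2^k .
\]
A \emph{decision tree of shape $\Theta$} assigns a set $X_v\subseteq A^n$, possibly empty, to each node $v$. The root receives $A^n$, and the set of each inner node is split into the two disjoint sets of its children. The decision tree \emph{computes} the function that sends $x$ to the leaf $v$ with $x\in X_v$. A split of a set $X$ is \emph{even} if every rectangle with all four corners in $X$ has an even number of corners in each part. A decision tree is \emph{even} if all its splits are. We say that $\Theta$ \emph{shatters} $D\subseteq A^n$ if the functions computed by the even decision trees of shape $\Theta$ shatter $D$.

\begin{lemma}\label{lem:transfer}
If a tree $\Theta$ with at most $\ell_k$ leaves shatters $D\subseteq A^n$, then there is an analogy $S$ on $B$ such that $\AP(M_A,S)^{(n)}$ shatters $D$. In particular, $\capa(q,n,k)\ge|D|$.
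\end{lemma}

\begin{proof}
Take $S$ from Theorem~\ref{thm:model}; it depends only on $\Theta$. Let $f$ be computed by an even decision tree of shape $\Theta$. Consider a rectangle on which $f$ is not constant, and let $v$ be the lowest common ancestor of its four labels. All corners lie in $X_v$, and both parts of the split of $X_v$ contain a corner. Each part thus contains exactly two. Hence $f$ maps every rectangle into $E_\Theta\subseteq S$, and $f\in\AP(M_A,S)$.
\end{proof}

Call $x\in X$ \emph{isolated in $X$} if for all $y,y'\in X\setminus\{x\}$ there is a position at which both $y$ and $y'$ differ from $x$. A set whose points are all isolated is known as a $2$-frameproof code \cite{Blackburn}. The \emph{weight} of a Boolean word is its number of ones.

\begin{lemma}\label{lem:splits}
The following splits of a set $X\subseteq A^n$ are even:
\begin{enumerate}[label={\upshape(\alph*)}]
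\item\label{split:add} the split according to the value of an additive map $A^n\to\IF_2$;
\item\label{split:weight} the split according to the weight modulo $2^{i+1}$, if $A=\{0,1\}$ and the weight is constant modulo $2^i$ on $X$;
\item\label{split:free} the split into $U$ and $X\setminus U$, for any set $U$ of points that are isolated in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part \ref{split:add} follows from \eqref{eq:additive}. For \ref{split:weight}, write the weight of $x\in X$ as $\rho+2^i\psi(x)$ with a fixed integer $\rho$. The weight is additive, so $\psi$ satisfies \eqref{eq:additive} on rectangles in $X$, and the split is given by the parity of $\psi$.

For \ref{split:free}, let $(\vect a,\vect b,\vect c,\vect d)$ be a rectangle in $X$ with a corner in $U$. We may assume that this corner is $\vect a$. There is no position at which both $\vect b$ and $\vect c$ differ from $\vect a$, so $\vect b=\vect a$ or $\vect c=\vect a$. In the first case $\vect c=\vect d$, and in the second $\vect b=\vect d$. The corners thus form two equal pairs.
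\end{proof}

\section{Lower bounds for Boolean and nominal attributes}\label{sec:lower}

Our decision trees first cut out a set with many isolated points, spending one leaf on each binary condition. A split of type \ref{split:free} then labels these points arbitrarily. All lower bounds are obtained with the minimal model on the attributes. Table~\ref{table:summary} collects the resulting estimates and compares them with Proposition~\ref{prop:easy}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Assumptions & Largest dimension & Precision\\
\midrule
none & $O(qk^3(n+k2^k))$ & upper bound\\
$q=2$, $k\to\infty$, $n/k\to\infty$ & $n+2^k$ & factor $2^{o(k)}$\\
$q=2$, $n\ge k2^{k/\log k}$ & $n+2^k$ & factor $k^{O(1)}$\\
$q\ge n$, $q$ a power of two & $\min(2^k,kq^{n/2},q^n)$ & factor $q^{O(1)}$\\
\midrule
$R$ is Klein's model & $k(n+1)^2$ & upper bound\\
strong inner reflexivity of $S$ & $(qnk+1)\log k$ & upper bound\\
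\bottomrule
\end{tabular}
\medskip
\caption{The largest Natarajan dimension of $\AP(R,S)^{(n)}$ for $q$ attribute values and $k$ labels.}
\label{table:summary}
\end{table}

For Boolean attributes we use words of constant weight whose supports have small intersections, as in \cite{KS,EFF}. We select them by random parity checks, in the manner of the Gilbert--Varshamov bound.

\begin{proposition}\label{prop:boolean}
Let $t\ge1$ and $m\ge0$ be integers, and let $n=(2t+1)2^m$. There is a tree with $m(t+1)+8t+3$ leaves that shatters a subset of $\{0,1\}^n$ of size at least $2^{m(t+1)-6t-2}$.
\end{proposition}

\begin{proof}
Let $Y$ be the set of words of weight $2t+1$. Then $|Y|=\binom n{2t+1}\ge2^{m(2t+1)}$. Call two distinct words of $Y$ \emph{close} if they have at least $t+1$ ones in common. The number of words close to a given word is at most
\[
\binom{2t+1}{t+1}\binom nt\le4^t(3e\,2^m)^t\le2^{(m+6)t}.
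\]
Let $h:=(m+6)t+1$, and let $\varphi\colon\IF_2^n\to\IF_2^h$ be a uniformly random linear map. Two distinct words have the same image with probability $2^{-h}$. Hence each $x\in Y$ has, with probability at least $1/2$, an image different from those of all words close to it. There are thus $\varphi$ and $\sigma\in\IF_2^h$ such that $X:=\{x\in Y\mid\varphi(x)=\sigma\}$ contains a set $D$ of at least
\[
|Y|\,2^{-h-1}\ge2^{m(t+1)-6t-2}
\]
words that are close to no word of $X$. If $x\in D$, then every other word of $X$ vanishes on at least $t+1$ of the $2t+1$ positions at which $x$ has a one. Two such sets of positions intersect, so $x$ is isolated in $X$.

We build a decision tree whose inner nodes form a path. For $i=0,\dots,m+2t-1$, split according to the weight modulo $2^{i+1}$. Continue with the part whose weights are congruent to $2t+1$, and make the other part a leaf. Since $n<2^{m+2t}$, these splits lead to $Y$. In the same way, $h$ splits according to the components of $\varphi$ lead to $X$. Finally, split $X$ into two leaves $U$ and $X\setminus U$, for an arbitrary $U\subseteq D$.

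This decision tree is even by Lemma~\ref{lem:splits}. It has $(m+2t)+h+2=m(t+1)+8t+3$ leaves, and its shape does not depend on $U$. The last two leaves witness that $D$ is shattered.
\end{proof}

\begin{theorem}\label{thm:boolean}
There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $n\ge2k$,
\[
c\,k^{-18}\,2^{-15k/\log(n/k)}\,(n+2^k)\le\capa(2,n,k)\le\ent(2,n,k)\le C\,k^4(n+2^k).
\]
In particular, $\capa(2,n,k)$ and $\ent(2,n,k)$ are both $2^{o(k)}(n+2^k)$ when $k\to\infty$ and $n/k\to\infty$. If $n\ge k2^{k/\log k}$, then both are within a factor $k^{O(1)}$ of $n+2^k$.
\end{theorem}

\begin{proof}
The last two inequalities are given by Lemma~\ref{lem:rect} and Theorem~\ref{thm:upper}. For the first, let $t:=\lceil k/\log(n/k)\rceil$. Since $\capa(2,n,k)\ge n$ by Example~\ref{ex:additive}, it suffices to show that
\[
\capa(2,n,k)\ge2^{\ell_k-15t-5}.
\]
This is trivial if $\ell_k<8t+3$. Otherwise let $m:=\lfloor(\ell_k-8t-3)/(t+1)\rfloor$. Then $0\le m\le k/t\le\log(n/k)$ and $2t+1\le k$, so $(2t+1)2^m\le n$. The tree of Proposition~\ref{prop:boolean} has at most $\ell_k$ leaves, and $m(t+1)\ge\ell_k-9t-3$. The inequality now follows from Lemma~\ref{lem:transfer} and the monotonicity of the capacity in $n$.
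\end{proof}

For instance, given $\varepsilon>0$, take $n=\lceil2^{30/\varepsilon}\rceil k$. For all large $k$ we obtain an analogy $S$ on $k$ labels and a set of at least $2^{(1-\varepsilon)k}$ Boolean instances with the following property. Every labeling of this set by two fixed labels extends to a member of $\AP(M_{\{0,1\}},S)$ defined on all of $\{0,1\}^n$.

For nominal attributes we use Reed--Solomon codes, whose frameproof property is well known; see \cite{Blackburn}.

\begin{proposition}\label{prop:nominal}
Let $q=2^r\ge n$, let $h=r\lfloor n/2\rfloor$, and let $j$ be an integer with $0\le j\le h$. There is a tree with $h-j+2^{j+1}$ leaves that shatters a subset of $A^n$ of size $2^jq^{\lceil n/2\rceil}$.
\end{proposition}

\begin{proof}
Identify $A$ with $\IF_q$. Let $\Gamma\subseteq A^n$ consist of the evaluations of the polynomials of degree less than $\lceil n/2\rceil$ at $n$ fixed distinct points. Two distinct words in a coset of $\Gamma$ agree at no more than $\lceil n/2\rceil-1$ positions, so they differ at more than $n/2$ positions. Hence every point of a coset is isolated in that coset.

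The code $\Gamma$ is the kernel of an $\IF_2$-linear surjection $\varphi\colon A^n\to\IF_2^h$, and the components of $\varphi$ are additive. A path of $h-j$ splits, each of which creates one leaf, leads to the set $D$ on which the first $h-j$ components vanish. A complete tree of depth $j$ then splits $D$ into its $2^j$ cosets according to the remaining components. Finally, split each coset arbitrarily into two leaves. All these splits are even by Lemma~\ref{lem:splits}, so $D$ is shattered.
\end{proof}

\begin{theorem}\label{thm:nominal}
There is an absolute constant $C$ such that, whenever $q\ge 2$ is a power of two, $1\le n\le q$ and $k\ge2$,
\[
q^{-C}\min(2^k,kq^{n/2},q^n)\le\capa(q,n,k)\le q^{C}\min(2^k,kq^{n/2},q^n).
\]
\end{theorem}

\begin{proof}
As $q\ge2$, absolute constants can be absorbed into powers of $q$. The capacity is at most $q^n$, and it is at most $q^{O(1)}kq^{n/2}$ by Proposition~\ref{prop:easy}\ref{easy:half}. If $2^k\le q^n$, then $k\le q^2$, and Theorem~\ref{thm:upper} bounds the capacity by $q^{O(1)}2^k$. This proves the upper bound.

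The lower bound is trivial for bounded $k$, because the capacity is at least $1$. We may thus assume that $\ell:=\ell_k\ge k/2\ge2$. Write $q=2^r$ and $h=r\lfloor n/2\rfloor\le q^2$. We apply Proposition~\ref{prop:nominal} and Lemma~\ref{lem:transfer} in each of two cases.
\begin{itemize}
\item Suppose that $\ell\ge h+2$. Take the largest $j\le h$ with $2^{j+1}\le\ell-h$. If $j=h$, then the capacity is $q^n$. Otherwise $2^{j+2}>\ell-h\ge\ell/(h+1)$, and the capacity is at least $kq^{n/2}/(8(h+1))$.
\item Suppose that $\ell<h+2$. Let $t:=\lfloor(\ell-2)/r\rfloor<\lfloor n/2\rfloor$. Use only $2t+1\le n$ attributes, and take $j=0$. The tree has $rt+2\le\ell$ leaves, and it shatters $q^{t+1}\ge2^{\ell-1}\ge2^{-57}k^{-18}2^k$ points. Since $k\le2\ell\le2q^2+2$, this is at least $q^{-O(1)}2^k$. \qedhere
\end{itemize}
\end{proof}

The construction also shows that the factor $q$ in Theorem~\ref{thm:upper} is needed in both terms. Let $q=2^r$ and $2t+1\le\min(n,q)$, and suppose that $\ell_k=rt+2$. Proposition~\ref{prop:nominal}, applied to $2t+1$ attributes with $j=0$, and Example~\ref{ex:additive} give
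\[
\capa(q,n,k)\ge\max\bigl((q-1)n,\ q2^{\ell_k-2}\bigr).
\]
For these parameters, Theorem~\ref{thm:upper} is sharp up to a factor polynomial in $k$ alone.

At the other end of the range, we obtain the number of labels at which analogical classifiers can express every binary classification.

\begin{corollary}
Let $q\ge n$ be a power of two. Let $k^*$ be the least $k\ge 2$ such that every function $A^n\to\{0,1\}$ has the form $g\circ f$, where $f$ is an analogical classifier with a $k$-element label set $B$ and $g\colon B\to\{0,1\}$. Then
\[
\frac{q^{\lfloor n/2\rfloor}}{3n\log q}\le k^*\le2q^{\lfloor n/2\rfloor}+O(n\log q).
\]
\end{corollary}

\begin{proof}
For the upper bound, take $j=h$ in the proof of Proposition~\ref{prop:nominal}, split each coset according to the given function, and apply Theorem~\ref{thm:model}. For the lower bound, counting the pairs $(g,f)$ and using Proposition~\ref{prop:easy}\ref{easy:half} gives
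\[
q^n\le k^*+\ent(q,n,k^*)\le3k^*n\,q^{\lceil n/2\rceil}\log q.\qedhere
\]
\end{proof}

\section{Conclusion and perspectives}

We have measured how far the classes of analogical classifiers found in \cite{CL} can grow when arbitrary finite algebras are allowed. For Boolean attributes, with $k$ and $n/k$ large, the dimension $n+1$ of the affine class becomes $n+2^k$ up to a factor $2^{o(k)}$, and no choice of models does better. The exponential term disappears if the minimal model on the attributes is replaced by Klein's model, or if the model on the labels satisfies strong inner reflexivity. Thus the minimal model and Klein's model, each of which yields exactly the affine functions when paired with itself, behave very differently when there are many labels.

Some questions remain open. We made no attempt to optimize the powers of $k$ and $q$. We do not know whether the loss $2^{O(k/\log(n/k))}$ in Theorem~\ref{thm:boolean} has the right order, and we have not determined the exponential growth rate of the Boolean capacity when $n/k$ is a fixed constant. Finally, the algebras of Theorem~\ref{thm:model} were built for the purpose. It would be interesting to know whether exponential capacity also occurs for the median algebras and fields mentioned in \cite{CL}.

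\end{document}
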